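# Logarithmic Trade-offs for Facility Location and $k$-Median with Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider facility location with hard, non-uniform capacities when the number of open facilities must be kept almost exactly. The natural LP loses a factor of 2 on this number. Stronger relaxations reduce the loss to $1+\varepsilon$, but the guarantees known for them on the connection cost grow polynomially in $1/\varepsilon$.

We show that a logarithmic dependence suffices. For every $t\ge 0$, we open at most $k+t$ distinct facilities, respect all capacities, and pay $O(\log(2+k/(t+1)))$ times the cost of the best solution with $k$ facilities. This gives an $O(\log(1/\varepsilon))$-approximation for capacitated $k$-median with $(1+\varepsilon)k$ facilities. It improves exponentially on the ratio $O(\varepsilon^{-2}\log(1/\varepsilon))$ of Li, whose algorithm may also open a facility twice.

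With at most $k$ facilities and capacities relaxed by $1+\varepsilon$, we again obtain the ratio $O(\log(1/\varepsilon))$, in place of the $O(\varepsilon^{-5})$ of Demirci and Li. Both algorithms run in polynomial time independent of $\varepsilon$.

## 1 Introduction

An instance of capacitated facility location (CFL) consists of a set $\mathcal F$ of facilities, a set $\mathcal D$ of $n$ clients, and a metric $c$ on $\mathcal F\cup\mathcal D$. Facility $i$ can be opened at most once, at cost $o_i$, and can then serve up to $u_i$ clients. A solution pays the *opening cost* of its facilities and the *connection cost*, which is the total distance from the clients to the facilities serving them.

Local search gives a $(5+\varepsilon)$-approximation for CFL [6]. An, Singh and Svensson [5] found the first LP relaxation with a constant gap, and Kao [18] reduced the bound on that gap to $9.0927$. For cardinality facility costs (CFL-CFC), where every $o_i=1$, the natural LP was rounded within a factor of 5 by Levi, Shmoys and Swamy [19] and within 4 by Kao [18]. Friggstad and Wu [16] recently obtained $3+\varepsilon$ by local search.

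Kao's analysis for CFL-CFC uses a count of fractional facilities. His last LP has a basic solution with at most one fractional facility per large facility, so rounding up may double the number of large facilities. Aardal et al. [1] use a similar count. Against the natural LP this doubling is unavoidable: $u+1$ co-located clients need two facilities of capacity $u$, while the LP opens $1+1/u$. We ask how much connection cost must be paid to make the number of fractional facilities *negligible*.

The question is cleanest for *capacitated $k$-median* (CKM), in which the connection cost is minimized subject to opening at most $k$ facilities. Without any violation, the best published ratio is $O(\log k)$ [3]. Two relaxed forms have been studied.

* **With $(1+\varepsilon)k$ facilities.** Li obtained $\exp(O(\varepsilon^{-2}))$ for uniform capacities [20], and then $O(\varepsilon^{-2}\log(1/\varepsilon))$ for general capacities [21]. The latter algorithm takes time $n^{O(1/\varepsilon)}$ and may open a facility twice.
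* **With capacities relaxed by $1+\varepsilon$.** Byrka, Rybicki and Uniyal [7] obtained $O(\varepsilon^{-2})$ for uniform capacities. Demirci and Li [14] obtained $O(\varepsilon^{-5})$ for general capacities.

More recently, Dai and Li [13] gave simpler algorithms for $(1+\varepsilon)$-violations, and Cheng, Mo and Ding [12] studied low-dimensional inputs. For general metrics, we know of no earlier ratio in either form that is subpolynomial in $1/\varepsilon$.

### 1.1 Our Contribution

Let $\mathrm{opt}$ be the optimal cost of a feasible CKM instance. The algorithms below are randomized and succeed with high probability. Our first result gives a trade-off for every number of extra facilities.

**Theorem 1.** *There is a polynomial-time algorithm that, given a CKM instance and an integer $t\ge0$, opens at most $k+t$ distinct facilities, respects all capacities, and has connection cost*
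$$O\Big(\log\Big(2+\frac{k}{t+1}\Big)\Big)\cdot \mathrm{opt}.$$

Thus $\varepsilon k$ extra facilities give the ratio $O(\log(1/\varepsilon))$, and $k/\mathrm{polylog}\,k$ extra facilities give $O(\log\log k)$. At $t=0$ we recover the known $O(\log k)$. Our second result obtains the same dependence on $\varepsilon$ with no extra facility.

**Theorem 2.** *There is a polynomial-time algorithm that, given a CKM instance and $\varepsilon\in(0,1/2]$, opens at most $k$ distinct facilities, assigns at most $\lceil(1+\varepsilon)u_i\rceil$ clients to each open facility $i$, and has connection cost $O(\log(1/\varepsilon))\cdot\mathrm{opt}$.*

For facility location, the method removes the factor 2 from the opening cost.

**Corollary 3.**

1. *For CFL-CFC, one can find in polynomial time a solution of total cost at most $F^*+O(C^*\log(2+F^*/C^*))$. Here $F^*$ and $C^*$ are the opening and connection costs of any solution, and the second term is $0$ if $C^*=0$.*
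2. *Suppose the opening costs of a CFL instance are positive and within a factor $\Delta$ of each other. Given a budget $B$ and $\varepsilon\in(0,1/2]$, one can find a solution of opening cost at most $(1+\varepsilon)B$ whose connection cost is $O(\log(\Delta/\varepsilon))$ times the best possible within budget $B$. The running time is polynomial in the input size and $1/\varepsilon$.*

We do not obtain a constant independent of $\varepsilon$, nor do we improve the worst-case ratio for the total cost of general CFL.

**Overview of Algorithms and Techniques.** Dynamic programming handles the indivisibility of facilities exactly, but only on trees. Linear programming handles transportation in any metric, but leaves facilities fractional. We use the first at short range and the second at long range.

After moving the clients to $k$ sites, we embed the sites into at most $k/m$ trees whose roots, the *hubs*, keep their true distances. The expected distortion is $O(\log m)$, whatever the value of $k$. An LP then chooses a distribution over exact solutions of each tree, together with a flow between the hubs. Its only defect is that each tree absorbs the right amount of flow merely on average. We show that *one* extra facility per tree repairs this, even when the solutions in the distribution differ everywhere. This gives Theorem 1.

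For Theorem 2 we pay for the extra facility by closing a lightly loaded one near the hub. This requires many open facilities near every hub, which we arrange by learning the sites from LP duals. It also requires that the LP pay for moving the displaced load. When the flow at a hub fluctuates too little to pay for this, the relaxed capacities absorb the fluctuation directly.

Several ingredients come from earlier work:

* Reducing to $k$ sites and running a dynamic program on a tree is due to Adamczyk et al. [3].
* Our embedding stops the random partitions of [8, 15] at a local density scale, in the spirit of local embeddings [2]. Its hubs form a density net [10], and its shape is that of Mądry's $j$-trees [22].
* The repair applies pipage rounding [4], or the Shapley–Folkman argument [23], recursively down a tree.
* Section 3 uses the client filtering of [11] and a variant of the round-or-cut method [9, 5].

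**Organization of this paper.** Section 1.2 introduces hub forests. Sections 2 and 3 describe the two algorithms, and Sections 4 and 5 analyze them.

### 1.2 Preliminaries

We work with a budgeted form of the problem. The opening costs are nonnegative integers bounded by a polynomial in the input size, and $o_{\max}$ is the largest. We may assume $u_i\le n$.

Fix a *reference solution* with at most $k$ facilities, opening cost at most $B$, and connection cost $C^*=\sum_j c^*_j$. For CKM we take $o_i=1$, $B=k$ and $C^*=\mathrm{opt}$. By trying polynomially many values, we may assume that we know a number $\gamma$ with $C^*\le\gamma\le2C^*$.

A set of *sites* is a nonempty set $V\subseteq\mathcal F\cup\mathcal D$ with positive pairwise distances. We write $\nu(\cdot)$ for a nearest site, and put $C_V=\sum_{j\in\mathcal D}c(j,\nu(j))$.

**Definition 1 (Hub forest).** A hub forest $H$ on $V$ consists of a set $R\subseteq V$ of hubs and a rooted tree $T_h$, with edge lengths, for each $h\in R$. It has the following properties.

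* Each node has a location in $V$, and the root of $T_h$ is located at $h$.
* The leaves of the forest are the sites, each appearing once at its own location.
* Each tree edge is at least as long as the distance between the locations of its ends.
* The roots of any two trees $T_g,T_h$ are joined by a *trunk edge* of length $c(g,h)$.

The shortest-path distance $d_H$ between two sites is at least their distance in $c$. A *branch* is the subtree rooted at a child of a root. The *depth* of a node is its distance to its root.

**Lemma 4.** *Given $V$ and an integer $m\ge2$, one can sample in polynomial time a hub forest with the following properties.*

* *(a) $\mathbb E\,d_H(v,v')\le\alpha\, c(v,v')$ for all $v,v'\in V$, where $\alpha=O(\log m)$.*
* *(b) $|R|=1$ if $|V|\le m$, and $|R|\le|V|/m$ otherwise.*
* *(c) If $|V|>m$, every hub $h$ has a radius $\rho_h>0$ and a set $B_h$ of $m$ leaves of $T_h$ within distance $\rho_h$ of $h$ in $c$. Every tree edge at the root of $T_h$ has length at least $\rho_h$. In a branch that meets $B_h$, every leaf has depth at most $29\rho_h$.*

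**The instance on a hub forest.** Site $v$ receives the demand $|\{j\in\mathcal D:\nu(j)=v\}|$. Each facility $i$ becomes a new leaf below $\nu(i)$, joined to it by an edge of length $c(i,\nu(i))$.

**Definition 2 (Plans).** A plan $P$ for $T_h$ consists of a set $A(P)$ of facilities of $T_h$ and real loads $\ell_i\in[0,u_i]$ that vanish outside $A(P)$. For a node $p$, let $b_p(P)$ be the total load minus the total demand in the subtree of $p$. Let $\mathrm{len}(p)$ be the length of the edge above $p$. The *intake*, *cost* and *opening cost* of $P$ are
$$s(P)=b_{\rm root}(P),\qquad \mathrm{cost}(P)=\sum_{p\ne{\rm root}}\mathrm{len}(p)\,|b_p(P)|,\qquad o(P)=\sum_{i\in A(P)}o_i .$$
The plan is *integral* if its loads are integers.

So $\mathrm{cost}(P)$ is the least cost of a flow in $T_h$ that delivers the loads when a net amount $s(P)$ enters at the root. A *trunk flow* is a vector $x=(x_{g,h})\ge0$ indexed by ordered pairs of distinct hubs. Its cost is $c\cdot x=\sum c(g,h)x_{g,h}$, and its net inflow at $h$ is $s_h(x)=\sum_g(x_{g,h}-x_{h,g})$.

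## 2 Approximation with Few Extra Facilities

This section describes the algorithm for the following statement, which contains Theorem 1.

**Theorem 5.** *Given $k$, $B$ and an integer $t\ge0$, one can find in polynomial time, with probability at least $1/2$, a solution that respects all capacities, has opening cost at most $B+t\,o_{\max}$, and has connection cost $O(\log(2+k/(t+1)))\cdot C^*$.*

**The Sites.** Ignore the capacities and opening costs, and run the 6-approximation for $k$-median of Jain and Vazirani [17]. Let $V$ be its set of centers, keeping one from each co-located group. Then $|V|\le k$ and $C_V\le6C^*$. Put $m=\max\{2,\lfloor k/(t+1)\rfloor+1\}$.

**Building the Hub Forest.** If $|V|=1$, use a single edge of length $0$. Otherwise replace $m$ by $\min\{m,|V|\}$ for this construction. Let $\rho(v)$ be the least radius for which the closed ball around $v$ contains at least $m$ sites.

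Scan the sites in nondecreasing order of $\rho$. Make $v$ a hub if $c(v,h)>6\rho(v)$ for every hub $h$ chosen so far.

Let $c_{\min}$ be the least distance between sites. We use integer levels $l_0\le l\le l_1$, where $2^{l_0+1}\le c_{\min}/4$ and $2^{l_1}$ exceeds the diameter of $V$. Choose a uniformly random order of $V$. Independently, choose $\beta$ uniformly from an evenly spaced grid in $[1,2)$, and set $r_l=\beta2^l$. The grid is taken fine enough that consecutive possible values of each $r_l$ differ by at most $c_{\min}$. For a site $v$, define
$$z_l(v)=\text{the first site in the order within distance } r_l \text{ of } v,\qquad \tau(v)=\max\{l:r_l\le\rho(v)/4\}.$$

For $l_0\le l\le\tau=\tau(v)$, the node of $v$ at level $l$ is the sequence $(\tau;z_\tau(v),\dots,z_l(v))$, located at $z_l(v)$. Equal sequences denote the same node. Since $z_{l_0}(v)=v$, the lowest node is the leaf $v$.

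For $l<\tau$, join the nodes of $v$ at levels $l$ and $l+1$ by an edge of length $3r_l$. Join each top node $(\tau;z)$ to the root of a hub nearest to $z$ by an edge of length $54r_\tau$.

**The Linear Program.** Set
$$\Gamma=2(2\alpha+1)(\gamma+C_V).$$
The *signature* of an integral plan for $T_h$ is $(s(P),o(P),|A(P)\cap N_h|)$. Here $N_h$ is a set of facilities that will be needed in Section 3; for now $N_h=\emptyset$.

There are polynomially many signatures. They add up over subtrees, and the first coordinate for a subtree determines the cost of the edge above it. A dynamic program that merges children one at a time therefore finds a cheapest integral plan of each signature. Let $\mathcal P_h$ consist of those among them that cost at most $\Gamma$. We look for $\lambda,x\ge0$ satisfying

$$
\begin{aligned}
&\sum_{P\in\mathcal P_h}\lambda_P=1,\qquad \sum_{P\in\mathcal P_h}\lambda_P\,s(P)=s_h(x)\qquad \forall h\in R,\\
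&\sum_{h}\sum_{P\in\mathcal P_h}\lambda_P\,o(P)\le B,\qquad c\cdot x+\sum_h\sum_{P\in\mathcal P_h}\lambda_P\,\mathrm{cost}(P)\le\Gamma .
\end{aligned}
\tag{LP-H}
$$

If LP-H is infeasible, the trial fails.

**Final Output.** This step takes the flow $x$, a budget $B'$ and integer capacities $u'$. Here $B'=B+t\,o_{\max}$ and $u'=u$.

Write $x$ as a convex combination of polynomially many integral trunk flows $x'$, each satisfying
$$s_h(x')\in\{\lfloor s_h(x)\rfloor,\lceil s_h(x)\rceil\}\qquad\forall h\in R.$$
This is possible because bounding every arc flow and every net inflow by its floor and ceiling defines an integral polytope.

For each $x'$, find integral plans $P_h$ for the capacities $u'$ that minimize $\sum_h\mathrm{cost}(P_h)$ subject to $s(P_h)\ge s_h(x')$ for all $h$ and $\sum_ho(P_h)\le B'$. This is the same dynamic program, followed by a knapsack computation over the trees.

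Whenever such plans exist, open $\bigcup_hA(P_h)$ and compute a minimum-cost assignment in the original metric. Return the solution of least connection cost.

## 3 Approximation with Relaxed Capacities

We now describe the algorithm for Theorem 2, so $o_i=1$ and $B=k$. Put
$$\delta=\varepsilon/4,\qquad m=\lceil4/\delta\rceil,\qquad u'_i=\lceil(1+\varepsilon)u_i\rceil,\qquad B'=k.$$

**The Outer Framework.** The algorithm keeps a radius $a_j$ for each client, initially $0$, as an estimate of $c^*_j$. It performs $8n$ rounds, each consisting of the following two steps.

**Choosing the Sites.** Scan the clients in nondecreasing order of $a_j$. Make $j$ a site if $c(j,v)>2a_j$ for every site $v$ chosen so far. Then
$$c(v,v')>2\max\{a_v,a_{v'}\}\quad\text{for distinct } v,v'\in V,\qquad\qquad C_V\le2\sum_ja_j. \tag{1}$$

Sample a fresh hub forest and define $\Gamma$ as before. If $|V|\le m$, there is one hub; run the output step of Section 2 with $x=0$ and end the round. Otherwise define
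$$N_h=\{i\in\mathcal F:\ c(i,v)\le a_v\text{ for some }v\in B_h\}.$$

**Rounding or Raising the Radii.** Maximize $\zeta$ subject to LP-H and
$$\zeta\le\sum_{P\in\mathcal P_h}\lambda_P\,|A(P)\cap N_h|\qquad\forall h\in R. \tag{2}$$
There are three cases.

* If LP-H is infeasible, do nothing.
* If the optimum is at least $m/2$, run the output step on the resulting flow $x$.
* Otherwise, let $(\eta_h)$ be optimal dual multipliers of (2). They are nonnegative and sum to $1$. For every hub $h$ and every $v\in B_h$, increase $a_v$ by $\frac{\eta_h}{m}\cdot\frac{\gamma}{n}$.

**Final Output.** Return the cheapest solution found in any round.

## 4 Proof of Theorem 5

We prove Lemma 4 in Section 4.1. Section 4.2 shows that two plans can be averaged with one extra facility, and Section 4.3 analyzes the output step. Section 4.4 combines these results.

### 4.1 The hub forest

*Proof of Lemma 4.* The case $|V|=1$ is immediate. Otherwise, note that $|\rho(v)-\rho(v')|\le c(v,v')$, and that the choice of hubs gives two facts.

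* (H1) Every site $v$ has a hub $h$ with $\rho(h)\le\rho(v)$ and $c(v,h)\le6\rho(v)$.
* (H2) Distinct hubs satisfy $c(g,h)>6\max\{\rho(g),\rho(h)\}$.

We first check the edge lengths. We have $c(z_l(v),z_{l+1}(v))\le r_l+r_{l+1}=3r_l$. If $(\tau;z)$ is the top node of $v$, then $\rho(v)<8r_\tau$, and hence
$$\rho(z)<9r_\tau. \tag{3}$$
By (H1), a hub nearest to $z$ is within $54r_\tau$ of it. The construction is therefore a hub forest, and every site $v$ has depth at most $57r_{\tau(v)}$.

*Part (b).* Let $\rho_h=\rho(h)$, and let $B_h$ be any $m$ sites within distance $\rho_h$ of $h$. These sets are disjoint by (H2), which gives (b).

*Part (c).* Let $v\in B_h$ have top node $(\tau;z)$. Since $\rho(v)\le2\rho_h$, we get $r_\tau\le\rho_h/2$ and $c(z,h)\le\frac32\rho_h$. By (H2), $h$ is the unique hub nearest to $z$, so $v$ lies in $T_h$. All leaves in the branch of $v$ have the same $\tau$, and hence depth at most $57\rho_h/2\le 29\rho_h$.

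Next, let $(\tau;z)$ be any top node joined to $h$, and let $g$ be the hub that (H1) provides for $z$. If $g=h$, then $\rho_h\le\rho(z)$. Otherwise
$$6\rho_h<c(g,h)\le2c(z,g)\le12\rho(z).$$
In both cases (3) gives $\rho_h<18r_\tau$, so the edge at the root has length at least $\rho_h$.

*Part (a).* Fix distinct sites $v,v'$ and put $d=c(v,v')\ge c_{\min}$. For any interval $I=[y,y+d]$ with $y\ge0$, we claim that
$$\mathbb E\sum_l r_l\,\mathbf 1[r_l\in I]\le8d. \tag{4}$$
If $y<d$, the sum is geometric with largest term below $2d$, so it is at most $4d$. If $y\ge d$, then $I$ meets at most two of the ranges $[2^l,2^{l+1})$. For each of them $\Pr[r_l\in I]\le2d/2^l$, so each contributes at most $4d$. This proves (4).

Define a level $l^*$ as follows. If $\tau(v)\ne\tau(v')$, it is the larger of the two. Otherwise it is the largest $l\le\tau(v)$ with $z_l(v)\ne z_l(v')$. We claim that
$$d_H(v,v')\le d+228\,r_{l^*}. \tag{5}$$
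If $v$ and $v'$ share a top node, their paths meet at level $l^*+1$, and $d_H(v,v')\le12r_{l^*}$. Otherwise both depths are at most $57r_{l^*}$, and the two hubs are within $d+114r_{l^*}$ of each other. This proves (5).

If $\tau(v)\ne\tau(v')$, then $r_{l^*}$ lies between $\rho(v)/4$ and $\rho(v')/4$. By (4), this case contributes at most $8d$ to $\mathbb E\,r_{l^*}$.

For the other case, list the sites as $w_1,w_2,\dots$ in nondecreasing order of $y_q=\min\{c(v,w_q),c(v',w_q)\}$. Among the sites with $y_q\le r_{l^*}$, let $w_q$ be the first in the random order. Three things hold.

* The site $w_q$ is within $r_{l^*}$ of exactly one of $v,v'$, so $r_{l^*}\in[y_q,y_q+d]$.
* It precedes $w_1,\dots,w_{q-1}$ in the random order. For a fixed $q$, this event has probability $1/q$ and is independent of $\beta$.
* We have $q\le2m$, because $r_{l^*}$ is smaller than both $\rho(v)$ and $\rho(v')$.

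By (4), this case contributes at most $8d\sum_{q\le2m}1/q$. Together with (5), this proves (a) with $\alpha=1+1824\,(1+\sum_{q\le 2m}1/q)$. ∎

Now route the reference solution along shortest paths in $H$. This gives integral plans $P_h^*$ and a trunk flow $x^*$ with $s(P_h^*)=s_h(x^*)$. Call $H$ *good* if $c\cdot x^*+\sum_h\mathrm{cost}(P^*_h)\le\Gamma$.

**Lemma 6.** *For any fixed set of sites, $H$ is good with probability at least $1/2$. If $H$ is good, then LP-H has a solution that selects, for each hub $h$, a single plan with the signature of $P_h^*$.*

*Proof.* Suppose the reference solution assigns $j$ to $i$. Then $c(i,\nu(i))\le c^*_j+c(j,\nu(j))$, and $c(\nu(j),\nu(i))$ is at most twice this bound. By Lemma 4(a), the expected total length of the routes is at most $(2\alpha+1)(C^*+C_V)\le\Gamma/2$. Markov's inequality gives the first claim.

For the second claim, replace each $P_h^*$ by the stored cheapest plan with the same signature. ∎

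### 4.2 Averaging two plans

The plain average of two plans can have a fractional facility at every site. The next lemma achieves the same intake with only one.

**Lemma 7.** *Let $P$ be a random plan for a tree that takes at most two values, $P^0$ and $P^1$. Then there is a finitely supported random plan $Q$ such that:*

1. *$s(Q)=\mathbb E\,s(P)$ and $\mathrm{cost}(Q)\le\mathrm{cost}(P^0)+\mathrm{cost}(P^1)$ always hold;*
2. *$\mathbb E\,\mathrm{cost}(Q)\le\mathbb E\,\mathrm{cost}(P)$;*
3. *$\mathbb E\,o(Q)\le\mathbb E\,o(P)+o_{\max}$;*
4. *$\Pr[i\in A(Q)]\ge\Pr[i\in A(P)]$ for every facility $i$.*

*Proof.* Let $\theta=\Pr[P=P^1]$ and $\Delta_p=b_p(P^1)-b_p(P^0)$. The demands cancel in this difference, so $\Delta_p=\sum_{p'}\Delta_{p'}$ whenever $p$ has children $p'$.

We assign numbers $\theta_p\in[0,1]$ from the top down, starting with $\theta_{\rm root}=\theta$. Given $\theta_p$, consider the polytope
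$$\Big\{(\theta_{p'})\in[0,1]^{\mathrm{children}(p)}:\ \sum_{p'}\theta_{p'}\Delta_{p'}=\theta_p\Delta_p\Big\}.$$
It contains the point $(\theta_p,\dots,\theta_p)$. Choose the values of the children as a random vertex of the polytope whose mean is this point. Then $\mathbb E\,\theta_p=\theta$ for every node $p$.

A vertex has at most one coordinate outside $\{0,1\}$. Moreover, if $\theta_p\in\{0,1\}$, the condition on the mean forces all children to take the value $\theta_p$. The nodes with a fractional value therefore form a path from the root. In particular, at most one facility has a fractional value.

Let $\ell^0,\ell^1$ be the loads of $P^0,P^1$. Define $Q$ by
$$\ell_i=(1-\theta_i)\ell_i^0+\theta_i\ell_i^1,\qquad y_i=(1-\theta_i)\mathbf 1[i\in A(P^0)]+\theta_i\mathbf 1[i\in A(P^1)],\qquad A(Q)=\{i:y_i>0\}.$$
This is a plan. By induction from the leaves, the equation defining the polytope gives
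$$b_p(Q)=(1-\theta_p)\,b_p(P^0)+\theta_p\,b_p(P^1)\qquad\text{for every node }p.$$
Items 1 and 2 follow, using the convexity of the absolute value.

Finally, $\mathbb E\,y_i=\Pr[i\in A(P)]$, which gives item 4. At most one $y_i$ is fractional, so $o(Q)\le\sum_io_iy_i+o_{\max}$. This gives item 3. ∎

We use Lemma 7 together with the following observation.

> $(\ast)$ A finitely supported distribution over plans with mean intake $s$ is a finite mixture of distributions that each have mean intake $s$ and use at most two plans.

Indeed, every vertex of the intersection of a simplex with a hyperplane has at most two nonzero coordinates.

### 4.3 The output step

The random plans are needed only in the analysis. The next lemma shows that their existence is enough.

**Lemma 8.** *Let $x$ be a trunk flow with $c\cdot x\le\Gamma$. Suppose each tree has a finitely supported random plan $Q_h$ for the capacities $u'$ such that $s(Q_h)\ge s_h(x)$ and $\mathrm{cost}(Q_h)\le\kappa\Gamma$ always hold. Suppose also that*
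$$\sum_h\mathbb E\,\mathrm{cost}(Q_h)\le\kappa\Gamma,\qquad\sum_h\mathbb E\,o(Q_h)\le B'.$$
*Then the output step returns a solution that respects $u'$, has opening cost at most $B'$, and has connection cost at most $C_V+(2\kappa+1)\Gamma$.*

*Proof.* Over all choices of distributions on the supports of the $Q_h$, minimize the total expected cost subject to total expected opening cost at most $B'$. This LP has $|R|+1$ constraints besides nonnegativity. In a basic optimal solution, every tree uses one plan, except possibly one tree that uses two. For that tree, take the plan with the smaller opening cost. We obtain fixed plans $\bar Q_h$ with total opening cost at most $B'$ and total cost at most $2\kappa\Gamma$.

Let $f_h(\sigma)$ be the least cost of a plan with open set $A(\bar Q_h)$ and intake at least $\sigma$. This is a minimum-cost flow problem in which all demands and bounds other than $\sigma$ are integers. By flow integrality, $f_h$ is finite and affine on $[\lfloor s_h(x)\rfloor,\lceil s_h(x)\rceil]$, and it is attained by integral plans at both ends.

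Averaging over the decomposition of $x$, one of the flows $x'$ therefore satisfies
$$c\cdot x'+\sum_hf_h(s_h(x'))\le c\cdot x+\sum_hf_h(s_h(x))\le(2\kappa+1)\Gamma .$$
For this $x'$, the plans $P_h$ found by the algorithm have total cost at most $\sum_hf_h(s_h(x'))$.

Place a dummy demand $s(P_h)-s_h(x')\ge0$ at each root. The plans and $x'$ now form a flow in $H$ from all demands to the open facilities. Decompose it into paths and discard those carrying dummy demand. Since distances in $H$ dominate $c$, the remaining paths assign all clients at cost at most $C_V+(2\kappa+1)\Gamma$. A minimum-cost integral assignment costs no more. ∎

### 4.4 The overall guarantee

*Proof of Theorem 5.* Assume that $H$ is good, which by Lemma 6 has probability at least $1/2$. Then LP-H is feasible.

If there is only one hub, then $x=0$, and Lemma 8 applies directly to the plan $P_h^*$.

Otherwise $|R|\le k/m<t+1$, so $|R|\le t$. In each tree, decompose the distribution $\lambda$ by $(\ast)$ and apply Lemma 7 to every component. This gives a random plan $Q_h$ whose intake is exactly $s_h(x)$ and whose cost is always at most $2\Gamma$. By the constraints of LP-H,
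$$\sum_h\mathbb E\,\mathrm{cost}(Q_h)\le\Gamma,\qquad\sum_h\mathbb E\,o(Q_h)\le B+|R|\,o_{\max}\le B'.$$
So Lemma 8 applies with $\kappa=2$.

In both cases the connection cost is at most $C_V+5\Gamma=O(\log m)\cdot C^*$. ∎

Independent repetition raises the success probability, and Theorem 1 follows.

*Proof of Corollary 3.* For part 1, run the algorithm for all $k,t\le|\mathcal F|$ and keep the solution of least total cost. The choice $k=F^*$ and $t=\min\{\lfloor C^*\rfloor,|\mathcal F|\}$ gives the stated bound.

For part 2, delete the facilities that cost more than $B$. With $o_{\min}$ and $o_{\max}$ denoting the extreme remaining costs, set
$$k=\min\{|\mathcal F|,\lfloor B/o_{\min}\rfloor\},\qquad t=\lfloor\varepsilon B/(2o_{\max})\rfloor .$$
Then $k/(t+1)\le2\Delta/\varepsilon$. Round the opening costs down to multiples of $\varepsilon B/(2|\mathcal F|)$, and apply Theorem 5 in these units. The true opening cost of the result is at most $B+t\,o_{\max}+\varepsilon B/2\le(1+\varepsilon)B$. ∎

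## 5 Proof of Theorem 2

Section 5.1 shows that some round with a good forest reaches the output step. Section 5.2 shows that the extra facility of Lemma 7 can then be paid for within each tree. Section 5.3 concludes.

### 5.1 The radii

Each round increases $\sum_ja_j$ by at most $\gamma/n$. By (1), every round therefore has
$$C_V\le16\gamma,\qquad\Gamma=O(\log m)\cdot\gamma. \tag{6}$$

**Lemma 9.** *With probability at least $1/2$, some round has a good forest and runs the output step.*

*Proof.* Consider a round with a good forest that does not run the output step. By Lemma 6, LP-H is feasible, so this round raises the radii. By LP duality, every solution of LP-H satisfies
$$\sum_h\eta_h\sum_{P\in\mathcal P_h}\lambda_P\,|A(P)\cap N_h|<m/2 .$$
Applying this to the solution in Lemma 6 gives $\sum_h\eta_h|A(P_h^*)\cap N_h|<m/2$.

If $v\in B_h$ and $c^*_v\le a_v$, then the reference solution opens a facility $i$ within distance $a_v$ of $v$. By (1) we have $\nu(i)=v$. Hence $i\in A(P^*_h)\cap N_h$, and distinct sites give distinct facilities. It follows that less than half of the total increase $\gamma/n$ goes to sites with $c_v^*\le a_v$.

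Now consider
$$\Psi=\sum_{j\in\mathcal D}\min\{a_j,\ c^*_j+\gamma/n\},$$
which never decreases and lies in $[0,2\gamma]$. An increase at a site with $a_v<c^*_v$ counts fully in $\Psi$. If $\gamma>0$, the round thus increases $\Psi$ by more than $\gamma/(2n)$, so there are fewer than $4n$ such rounds. If $\gamma=0$, every site has $c^*_v\le a_v$, so $|A(P_h^*)\cap N_h|\ge m$ for all $h$ and there is no such round.

Given any history, the next forest is good with probability at least $1/2$. Hence, with probability at least $1/2$, at least $4n$ of the $8n$ forests are good. ∎

### 5.2 Paying for the extra facility

Consider a round with $|V|>m$ and $\zeta\ge m/2$, and fix a hub $h$. Let $P$ be the random plan for $T_h$ with distribution $\lambda$. Write
$$s=\mathbb E\,s(P)=s_h(x),\qquad L=\mathbb E\,\mathrm{cost}(P)\le\Gamma,\qquad\rho=\rho_h,\qquad N=N_h .$$

**Lemma 10.** *There is a finitely supported random plan $Q$ for the capacities $u'$ such that $s(Q)\ge s$ and $\mathrm{cost}(Q)=O(\Gamma)$ always hold, and*
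$$\mathbb E\,\mathrm{cost}(Q)=O(L),\qquad\mathbb E\,|A(Q)|\le\mathbb E\,|A(P)|.$$
*The hidden constants are absolute.*

*Proof.* Call a branch *near* if it meets $B_h$, and let $\Lambda$ be the total demand in the near branches.

Any two sites of $B_h$ are within $2\rho$ of each other, so (1) gives $a_v<\rho$ for $v\in B_h$. Also by (1), a facility within $a_v$ of $v$ hangs below $v$. By Lemma 4(c), every facility of $N$ and every site of a near branch thus has depth at most $30\rho$.

All tree edges at the root have length at least $\rho$. Hence every plan $P'$, with loads $\ell$, satisfies
$$\rho\,|s(P')|\le\mathrm{cost}(P'),\qquad\qquad\rho\sum_{i\in N}\ell_i\le\rho\Lambda+\mathrm{cost}(P'). \tag{7}$$
In particular, $\rho|s|\le L$ and $\rho\,\mathbb E|s(P)-s|\le2L$.

We construct $Q$ in four steps, using the tolerance
$$\sigma=\begin{cases}\delta\Lambda&\text{if }|s|\le\delta\Lambda,\\0&\text{otherwise.}\end{cases}$$

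*Step 1: Isolating the large deviations.* Call a plan $P'$ *close* if $|s(P')-s|\le\sigma$. Decompose the distribution of $P$ by $(\ast)$, and treat each component with two plans as follows.

* If both plans are close, split the component into two single plans.
* If neither plan is close, keep the component.
* If exactly one plan is close, split off part of its weight as a single plan, so that the rest has mean intake at distance exactly $\sigma$ from $s$. This is possible by continuity.

Every component now has mean intake within $\sigma$ of $s$. In each remaining component with two plans, the mean of $|s(P')-s|$ is at least $\sigma$, and at least one plan is not close. Let $q$ be the total weight of these components. We claim that
$$q\,\delta\Lambda\rho\le2L,\qquad\text{and}\qquad\delta\Lambda\rho\le2\Gamma\ \text{ if }q>0. \tag{8}$$

If $|s|>\delta\Lambda$, both claims follow from $\rho|s|\le L$. Otherwise $\sigma=\delta\Lambda$, and the first claim follows from $q\sigma\le\mathbb E|s(P)-s|$. For the second, take a plan $P'\in\mathcal P_h$ that is not close. Then $\rho\sigma<\rho|s(P')-s|\le2\Gamma$.

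*Step 2: Averaging.* Apply Lemma 7 to each component with two plans, and keep the single plans as they are. The resulting random plan $Q_1$ always satisfies $|s(Q_1)-s|\le\sigma$ and $\mathrm{cost}(Q_1)\le2\Gamma$. Moreover,
$$\mathbb E\,\mathrm{cost}(Q_1)\le L,\qquad\mathbb E|A(Q_1)|\le\mathbb E|A(P)|+q,\qquad\mathbb E|A(Q_1)\cap N|\ge m/2,$$
where the last inequality uses (2) and item 4 of Lemma 7.

*Step 3: Closing facilities.* Let $A'=A(Q_1)\cap N$. With probability $q$, independently of $Q_1$, close the $\lfloor\delta|A'|\rfloor$ least loaded facilities of $A'$. Spread their load over the rest of $A'$ in proportion to the existing loads. Call the result $Q_2$.

The expected number of closed facilities is at least $q(\delta m/2-1)\ge q$. Therefore
$$\mathbb E|A(Q_2)|\le\mathbb E|A(P)|.$$

At most a $\delta$ fraction of the load on $A'$ moves. So each load grows by a factor of at most $1/(1-\delta)$, and the intake does not change. Each moved unit travels at most $60\rho$. By (7), a closing therefore costs at most $60\delta(\Lambda\rho+\mathrm{cost}(Q_1))$. By (8), we get $\mathbb E\,\mathrm{cost}(Q_2)=O(L)$, and always $\mathrm{cost}(Q_2)=O(\Gamma)$.

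*Step 4: Restoring the intake.* Let $e=\max\{0,s-s(Q_2)\}\le\sigma$. If $e=0$, set $Q=Q_2$. Otherwise $\sigma=\delta\Lambda>0$ and $|s|\le\delta\Lambda$, so $s(Q_2)\ge-2\delta\Lambda$.

Decompose the flow of $Q_2$ into paths. At most $2\delta\Lambda$ units end at the root. Hence the paths from sites of near branches to facilities carry a total of $\Lambda'\ge(1-2\delta)\Lambda$ units.

Add a copy of these paths, scaled by $e/\Lambda'\le\delta/(1-2\delta)\le1/2$, and supply the copy from the root. Let $Q$ be the resulting plan. It has intake $s$ and the same open facilities as $Q_2$, and
$$\mathrm{cost}(Q)\le\tfrac32\,\mathrm{cost}(Q_2)+30\rho e .$$
By (7), $\rho e\le L+\mathrm{cost}(Q_1)$, so both cost bounds of the lemma hold.

Finally, Steps 3 and 4 together multiply each load by at most
$$\frac1{1-\delta}\Big(1+\frac{\delta}{1-2\delta}\Big)=\frac1{1-2\delta}\le1+\varepsilon .$$
Thus $Q$ respects the capacities $u'$. ∎

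### 5.3 The overall guarantee

Every solution produced by the output step opens at most $k$ facilities and respects $u'$. It remains to bound the cost in the round provided by Lemma 9.

If that round has $|V|\le m$, there is one hub. Since the forest is good, Lemma 8 applies to the plan $P_h^*$.

Otherwise, apply Lemma 10 to every hub. By LP-H, the resulting random plans have total expected cost $O(\Gamma)$ and open at most $k$ facilities in expectation. So Lemma 8 applies with $B'=k$ and $\kappa=O(1)$.

In both cases, (6) bounds the connection cost by
$$C_V+O(\Gamma)=O(\log m)\cdot\gamma=O(\log(1/\varepsilon))\cdot\mathrm{opt}.$$
The dynamic programs and the LPs have polynomial size for every value of $m$, and independent repetition raises the success probability. This proves Theorem 2. ∎
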